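\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\Vr}{V_h^{\mathrm{reg}}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\tl}{\tilde\lambda}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title[$L^2$ error analysis on strongly graded meshes]
{$L^2$ error analysis for linear finite elements on strongly graded Delaunay-type meshes in a nonconvex polygon, with an application to parabolic control with measure data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $L^2$ error of linear finite elements for the Dirichlet Laplacian in a plane polygon with $m\ge0$ re-entrant corners. The meshes are shape regular and have uniformly positive signed Voronoi areas, as shape-regular Delaunay meshes do. Their grading is not restricted further. We prove a discrete $H^2$ regularity estimate whose only defect is one scalar per re-entrant corner. Hence the Galerkin solution is a quasi-best approximation in a mesh-dependent $L^2$ norm, modulo a space of dimension at most $m$. For convex polygons this is the Babu\v ska--Osborn estimate without the usual hypothesis of mild grading. If the largest element is small enough, a computable correction of rank $m$ removes the pollution. For square integrable loads, the standard adaptive loop for the corrected solution converges at optimal rates in $L^2$, up to data oscillation. Here the marking parameter must be small, the initial mesh must be fine enough, and bisection must preserve the mesh condition, which can be arranged in every polygon with axis-parallel sides. We also obtain a priori bounds, on a fixed graded mesh, for parabolic optimal control problems with measure data in time. An explicit example shows that shape regularity alone does not give quasi-optimality, even on a square.
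\end{abstract}

\maketitle

\emph{Mathematics subject classification}: 65N15, 65N30, 65N50, 49M25.

\emph{Key words.} A priori and a posteriori error estimates, discrete regularity, graded meshes, measure data, nonconvex polygonal domain, pollution effect.

\section{Introduction}

This paper analyses the $L^2$ error of the finite element method on locally refined meshes. The question comes from the control problem
\begin{equation}\label{cost}
\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(\Omega_T)}^2+\frac\Lambda2\|u\|_{L^2(\Omega_T)}^2,
\end{equation}
in which the state $y$ is determined by the control $u$ through
\begin{equation}\label{state}
\partial_ty-\Delta y=\sigma\tau+u\ \text{ in }\Omega_T,\qquad y=0\ \text{ on }\partial\Omega\times(0,T],\qquad y(\cdot,0)=y_0 .
\end{equation}
Here $\Omega\subset\mathbb R^2$ is a bounded Lipschitz polygon with $m\ge0$ re-entrant corners, $\Omega_T=\Omega\times(0,T]$, $\Lambda>0$, and $U_{ad}=\{u\in L^2(\Omega_T):u_a\le u\le u_b\}$ with constants $u_a<u_b$. The data are $y_0\in L^2(\Omega)$, $y_d\in L^2(\Omega_T)$, $\sigma\in C([0,T];L^2(\Omega))$ and a finite real Borel measure $\tau$ on $(0,T]$.

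The state jumps at the atoms of $\tau$, and errors for such problems are commonly measured in $L^2(\Omega_T)$; see \cite{Gong,GL}. For a polygon with a re-entrant angle $\omega$, Shakya \cite{Sh} derived bounds of order $h^{2s}k^{-1/2}+k^{1/2}+h^s$, $\frac12<s<\pi/\omega$, on quasi-uniform meshes. That paper also gives upper a posteriori bounds, and reports better convergence on adaptive meshes, which its a priori theory does not cover. The spatial error is controlled by the $L^2$ error of the Ritz projection $R_h$ (Lemma \ref{lem:par}). On adaptive meshes the analysis of this error meets two obstacles.

The first is grading. The Aubin--Nitsche argument involves the largest element, so it does not give the local estimate
\begin{equation}\label{local}
\|y-R_hy\|_{L^2(\Omega)}^2\le C\sum_Kh_K^4\|D^2y\|_{L^2(K)}^2 ,
\end{equation}
even if $\Omega$ is convex. Babu\v ska and Osborn \cite{BO} proved quasi-optimality in a mesh-dependent $L^2$ norm on arbitrary meshes in one dimension. In higher dimensions, all results known to us require the mesh size to vary slowly enough; see Eriksson and Johnson \cite{EJ}, Demlow and Stevenson \cite{DS}, and Makridakis \cite{Mak}. Accordingly, the optimality theorem for $L^2$ adaptivity in \cite{DS} assumes a convex domain and adds refinements that keep the grading mild.

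The second obstacle is pollution from re-entrant corners. It can be reduced by dual singular functions \cite{BD,ANP} or by energy corrections \cite{ERW,SW}, and bounded by weighted estimators \cite{LN,Wi}. These works do not give a best approximation property in $L^2$ on general adaptive meshes.

We address both obstacles for linear elements in the plane. A shape-regular mesh is called \emph{admissible} if the signed area of each interior Voronoi cell is at least a fixed multiple of the squared local mesh size (Definition \ref{def:adm}). Shape-regular Delaunay meshes are admissible, and so are meshes whose angles are at least $\alpha_0>30^\circ$. Our results are the following.
\begin{enumerate}
\item On admissible meshes, the gradient jumps of a finite element function are controlled by its discrete Laplacian and one directional derivative at each re-entrant corner (Theorem \ref{thm:reg}).
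\item On these meshes $R_hy$ is a quasi-best approximation in a mesh-dependent $L^2$ norm, modulo a space of dimension at most $m$. In particular, \eqref{local} holds on convex polygons. If the largest element is small enough, a correction of rank $m$ gives a quasi-best approximation (Theorem \ref{thm:ritz}), and we obtain error bounds for \eqref{cost}--\eqref{state} on a fixed spatial mesh (Theorem \ref{thm:control}).
\item For the Poisson problem with load in $L^2$, the standard adaptive loop for the corrected solution has optimal rates in $L^2$, up to data oscillation, with no extra refinement (Theorem \ref{thm:afem}). This needs a small marking parameter and a sufficiently fine initial mesh whose bisection refinements are admissible. Such initial meshes exist for all polygons with axis-parallel sides, including the L-shaped domain of \cite{Sh}.
\item The estimate \eqref{local} is false on general shape-regular meshes of a square (Theorem \ref{thm:example}).
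\end{enumerate}
The adaptive result concerns the stationary problem only. For recent optimality results on space-time adaptivity, see \cite{FGN}.

The main tool is an exact identity for piecewise linear functions, which replaces the relation $\int_\Omega\det D^2v=0$ behind the Miranda--Talenti inequality. It is a sum of quadratic forms, one for each vertex. Each form is the mixed area of convex geometry and has at most one positive direction. This fact goes back to Minkowski and Hurwitz \cite{Sch}, and mixed areas are a known tool for polyhedral surfaces \cite{BPW}. We show that on an admissible mesh the Galerkin equation at an interior vertex controls that direction. The discrete Miranda--Talenti estimate of \cite{NW} is of a different kind, since the jumps appear on its right-hand side.

Section 2 collects notation and facts about the continuous problems. Section 3 introduces the discretization and proves discrete regularity. The a priori estimates are in Section 4, and the a posteriori estimates and the adaptive method are in Section 5. Section 6 contains the counterexample.

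\section{Notation and wellposedness}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_S$ for the norm of $L^2(S)$, and $a(v,w)=\int_\Omega\nabla v\cdot\nabla w$. Constants $c,C>0$ may depend on $\Omega$ and on the parameters $\alpha_0,\nu$ of Definition \ref{def:adm}, and in the control problem also on $\Lambda$. The notation $A\simeq B$ means $cB\le A\le CB$.

Let $p_1,\dots,p_m$ be the re-entrant corners, with angles $\omega_i\in(\pi,2\pi)$, and put $\beta_i=\pi/\omega_i$. Fix $r_0>0$ so that the sets $\Omega\cap B(p_i,2r_0)$ are disjoint sectors $\{0<r_i<2r_0,\ 0<\theta_i<\omega_i\}$ in polar coordinates. Let $\chi_i$ be a smooth function of $r_i$ that equals one near $p_i$ and vanishes for $r_i\ge r_0$. The singular functions
\[
s_i=\chi_i\,r_i^{\beta_i}\sin\beta_i\theta_i
\]
belong to $H_0^1(\Omega)$, and $\Delta s_i$ is bounded and vanishes near all the $p_j$. We use the following classical result \cite[Chapter 2]{Gr}.

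\begin{proposition}\label{prop:gr}
If $z\in H_0^1(\Omega)$ and $\Delta z\in L^2(\Omega)$, then $z=z_0+\sum_ic_is_i$ with $z_0\in H^2(\Omega)\cap H^1_0(\Omega)$ and $\|z_0\|_{H^2(\Omega)}+\sum_i|c_i|\le C\|\Delta z\|$.
\end{proposition}

The dual singular function $s_i^*$ is the harmonic function that differs from $\chi_ir_i^{-\beta_i}\sin\beta_i\theta_i$ by an element of $H_0^1(\Omega)$. Since $\beta_i<1$, it lies in $W_0^{1,q}(\Omega)$ for some $q>1$. A density argument and Green's formula give
\begin{equation}\label{dual}
a(s_i^*,v)=0\quad\text{for Lipschitz $v$ vanishing on $\partial\Omega$},\qquad (s_i^*,-\Delta s_j)=\pi\delta_{ij}.
\end{equation}

Let $S$ be an open shape-regular triangle, or one of the sets $\Omega\cap\{r_i<\rho\}$ and $\Omega\cap\{\rho/2<r_i<\rho\}$ with $\rho\le2r_0$. Suppose that $z\in C(\overline S)$ and that $D^2z$ is a measure of finite total variation $|D^2z|(S)$. The embeddings $W^{2,1}\subset L^\infty$ and $W^{1,1}\subset L^2$, with smoothing and scaling, give an affine function $q$ such that
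\begin{equation}\label{embed}
\|z-q\|_{L^\infty(S)}+\|\nabla(z-q)\|_S\le C|D^2z|(S).
\end{equation}
For the two kinds of sector we may take $q=0$ if $z$ vanishes on both straight sides, because these sides are not collinear.

The solution of \eqref{state} is
\[
y(t)=e^{t\Delta}y_0+\int_{(0,t]}e^{(t-s)\Delta}\sigma(s)\,d\tau(s)+\int_0^te^{(t-s)\Delta}u(s)\,ds .
\]
It is right-continuous in $L^2(\Omega)$ and lies in $L^2(0,T;H_0^1(\Omega))$. For $I=(t',t]$ and $v\in H_0^1(\Omega)$ it satisfies
\begin{equation}\label{weak}
(y(t)-y(t'),v)+\int_Ia(y,v)\,ds=\int_I(\sigma,v)\,d\tau+\int_I(u,v)\,ds .
\end{equation}
By strict convexity, \eqref{cost} has a unique solution. It is characterized by
\begin{equation}\label{opt}
(\Lambda u+\phi,\hat u-u)_{\Omega_T}\ge0\qquad\forall\hat u\in U_{ad},
\end{equation}
where the co-state solves $-\partial_t\phi-\Delta\phi=y-y_d$ with zero boundary and final values.

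\section{Finite element discretization}

Let $\T_h$ be a conforming triangulation of $\Omega$, and let $\mathcal E_h$ be its set of interior edges. We put $h_K=\operatorname{diam}K$, $h=\max_Kh_K$, and $h_p=\max_{K\ni p}h_K$ for a vertex $p$. The function $h_\T$ equals $h_K$ on $K$. For $e\in\mathcal E_h$, let $\alpha_e,\alpha_e'$ be the two angles opposite to $e$.

\begin{definition}\label{def:adm}
Fix $\alpha_0,\nu>0$. The mesh $\T_h$ is \emph{admissible} if all its angles are at least $\alpha_0$ and
\begin{equation}\label{voronoi}
\mathcal V_p:=\sum_{e\ni p}|e|^2(\cot\alpha_e+\cot\alpha_e')\ge\nu h_p^2\qquad\text{at every interior vertex }p.
\end{equation}
\end{definition}

The number $\mathcal V_p/8$ is the signed area of the polygon formed by the circumcentres of the triangles at $p$.

\begin{remark}\label{rem:meshes}
(a) A Delaunay mesh, that is, one with $\alpha_e+\alpha_e'\le\pi$ for all $e\in\mathcal E_h$, satisfies \eqref{voronoi} with $\nu=\nu(\alpha_0)$. Indeed, the weights $\cot\alpha_e+\cot\alpha_e'$ are nonnegative, and their sum is $2a(\varphi_p,\varphi_p)\ge c$, where $\varphi_p$ is the hat function. Edge flips make any triangulation Delaunay without decreasing its least angle \cite{Law}. Thus \eqref{voronoi} restricts neither the polygon nor the vertex set of a shape-regular mesh.

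(b) A triangle with circumradius $R$, angle $A$ at $p$ and other angles $B,B'$ contributes $4R^2\sin A\cos(B-B')$ to $\mathcal V_p$. If $\alpha_0>\pi/6$, then $|B-B'|\le\pi-3\alpha_0<\pi/2$, and \eqref{voronoi} follows.

(c) Apply newest vertex bisection to a right triangle with acute angles $\alpha$ and $\pi/2-\alpha$, starting with the hypotenuse. Each descendant is similar to it, or is isosceles with base angle $\alpha$ or $\pi/2-\alpha$. If $\pi/6<\alpha<\pi/3$, then (b) applies to all refinements. Every polygon with axis-parallel sides has arbitrarily fine meshes of such triangles: take a tensor grid with nearly square cells and cut each cell along a diagonal.
\end{remark}

Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. We denote by $I_h$ the nodal interpolant, by $P_h$ the $L^2$ projection and by $R_h$ the Ritz projection. The operator $A_h:V_h\to V_h$ is given by $(A_hv,w)=a(v,w)$. For $v\in V_h$ and $e=K^+\cap K^-$, with unit normal $n_e$ pointing into $K^+$, let
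\[
j_e(v)=(\nabla v|_{K^+}-\nabla v|_{K^-})\cdot n_e .
\]
In the spirit of \cite{BO} we use the norms
\[
|v|_{2,h}^2=\sum_{e\in\mathcal E_h}j_e(v)^2,\qquad
\|w\|_{0,h}^2=\|w\|^2+\sum_{e\in\mathcal E_h}\Big(\int_e|w|\Big)^2
\]
for $v\in V_h$ and $w\in W^{1,1}_0(\Omega)$. They scale like the norms of $H^2$ and $L^2$. Integration by parts gives
\begin{equation}\label{parts}
a(w,v)=-\sum_{e\in\mathcal E_h}j_e(v)\int_ew,\qquad\text{so that}\qquad|a(w,v)|\le\|w\|_{0,h}|v|_{2,h}.
\end{equation}
The trace inequality $\int_{\partial K}|w|\le C\int_K(h_K^{-1}|w|+|\nabla w|)$ and the inverse inequality give
\begin{equation}\label{norms}
\|w\|_{0,h}\le C(\|w\|+\|h_\T\nabla w\|)\quad(w\in H_0^1(\Omega)),\qquad\|v\|_{0,h}\simeq\|v\|\quad(v\in V_h).
\end{equation}

Let $\ell_i(v)$ be the one-sided derivative of $v$ at $p_i$ along the bisector $\theta_i=\omega_i/2$. This functional does not depend on the mesh. The next theorem is the basis of the paper.

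\begin{theorem}\label{thm:reg}
If $\T_h$ is admissible, then
\begin{equation}\label{reg}
|v|_{2,h}^2\le C\Big(\|A_hv\|^2+\sum_{i=1}^m\ell_i(v)^2\Big)\qquad\forall v\in V_h .
\end{equation}
The constant depends only on $\alpha_0$, $\nu$ and the angles of $\Omega$.
\end{theorem}

\begin{proof}
\emph{Step 1: an identity.} For a vertex $p$, let $\psi_p(\theta)$ be the one-sided derivative of $v$ at $p$ in the direction $(\cos\theta,\sin\theta)$. At an interior vertex $\psi_p$ is $2\pi$-periodic. At a boundary vertex with angle $\omega$ we rotate coordinates so that $\psi_p\in H_0^1(0,\omega)$. On the corresponding angular range put
\[
Q(\psi,\xi)=\int(\psi\xi-\psi'\xi')\,d\theta,\qquad Q(\psi)=Q(\psi,\psi).
\]
In the sector of each triangle $\psi_p''+\psi_p=0$. In the direction $\theta_e$ of an interior edge $e\ni p$, the derivative $\psi_p'$ jumps by $j_e(v)$. Hence, for every $\xi\in H^1$ that is periodic or vanishes at the endpoints, respectively,
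\begin{equation}\label{Qparts}
Q(\psi_p,\xi)=\sum_{e\in\mathcal E_h,\ e\ni p}j_e(v)\,\xi(\theta_e).
\end{equation}
For $e=[p,q]$ we have $\psi_p(\theta_e)=(v(q)-v(p))/|e|$, which changes sign when $p$ and $q$ are exchanged. Taking $\xi=\psi_p$ and summing over all vertices, we obtain
\begin{equation}\label{identity}
\sum_pQ(\psi_p)=0 .
\end{equation}

Let $J_p=\sum_{e\in\mathcal E_h,\,e\ni p}j_e(v)^2$. If $\xi=g\cdot(\cos\theta,\sin\theta)$ with $g\in\mathbb R^2$, then $(\psi_p-\xi)^2+(\psi_p'-\xi')^2=\big|\nabla v|_K-g\big|^2$ in the sector of $K$. Each sector has opening at least $\alpha_0$, so
\begin{equation}\label{Jp}
J_p\le C\|\psi_p-\xi\|_{H^1}^2\qquad\forall\xi\in\operatorname{span}\{\cos,\sin\}.
\end{equation}

\emph{Step 2: interior vertices.} Let $\varrho$ be the angular function at $p$ of the piecewise linear interpolant of $|x-p|^2$. Then $\varrho>0$, $\varrho(\theta_e)=|e|$ and $\|\varrho\|_{H^1}\le Ch_p$. By \eqref{Qparts} and \eqref{parts},
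\[
Q(\psi_p,\varrho)=\sum_{e\ni p}|e|\,j_e(v)=-2a(v,\varphi_p).
\]
Apply the same formula to the interpolant of $|x-p|^2$. Since $a(\varphi_q,\varphi_p)=-\frac12(\cot\alpha_e+\cot\alpha_e')$ for $e=[p,q]$, it gives $Q(\varrho)=\mathcal V_p$.

Write $\psi_p=t\varrho+\psi^0$, where $t\in\mathbb R$ and $\psi^0$ has mean zero. Let $\xi$ be the first Fourier mode of $\psi^0$. As $(n^2-1)/(n^2+1)\ge3/5$ for $n\ge2$, we have $-Q(\psi^0)\ge\frac35\|\psi^0-\xi\|_{H^1}^2$. Expanding $Q(\psi^0)=Q(\psi_p-t\varrho)$ and using Young's inequality, we find
\[
-Q(\psi_p)=t^2\mathcal V_p-Q(\psi^0)+4t\,a(v,\varphi_p)
\ge\frac12t^2\mathcal V_p+\frac35\|\psi^0-\xi\|_{H^1}^2-\frac{8\,a(v,\varphi_p)^2}{\mathcal V_p}.
\]
Moreover, $|a(v,\varphi_p)|=|(A_hv,\varphi_p)|\le Ch_p\|A_hv\|_{\operatorname{supp}\varphi_p}$. With \eqref{voronoi} and \eqref{Jp} this yields
\begin{equation}\label{int}
cJ_p\le-Q(\psi_p)+C\|A_hv\|^2_{\operatorname{supp}\varphi_p}.
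\end{equation}

\emph{Step 3: boundary vertices.} If $\omega<\pi$, Wirtinger's inequality $\int\psi_p^2\le(\omega/\pi)^2\int\psi_p'^2$ gives $-Q(\psi_p)\ge c\|\psi_p\|_{H^1}^2$. If $\omega=\pi$, the sine series gives $-Q(\psi_p)\ge\frac35\|\psi_p-b\sin\theta\|_{H^1}^2$, where $b$ is the first coefficient. In both cases
\begin{equation}\label{bd}
cJ_p\le-Q(\psi_p).
\end{equation}
If $p=p_i$, then $\psi^0=\psi_p-\ell_i(v)\sin\beta_i\theta$ vanishes at $0$, $\omega_i/2$ and $\omega_i$. Since $\omega_i/2<\pi$, Wirtinger's inequality on each half gives $-Q(\psi^0)\ge c\|\psi^0\|_{H^1}^2$. By Young's inequality and \eqref{Jp},
\begin{equation}\label{re}
cJ_{p_i}\le-Q(\psi_{p_i})+C\ell_i(v)^2 .
\end{equation}
Add \eqref{int}, \eqref{bd} and \eqref{re} over all vertices. The terms $Q(\psi_p)$ cancel by \eqref{identity}, and \eqref{reg} follows.
\end{proof}

We discretize the control problem by the scheme of \cite{Sh}, on one spatial mesh. Let $0=t_0<\dots<t_N=T$ be arbitrary, $I_n=(t_{n-1},t_n]$ and $k_n=|I_n|$. For a control $u$, the discrete state $Y(u)$ equals $Y^n\in V_h$ on $I_n$, where $Y^0=P_hy_0$ and
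\begin{equation}\label{scheme}
(Y^n-Y^{n-1},v)+k_na(Y^n,v)=\int_{I_n}(\sigma,v)\,d\tau+\int_{I_n}(u,v)\,dt\qquad\forall v\in V_h .
\end{equation}
The discrete co-state $\Phi(u)$ equals $\Phi^n\in V_h$ on $I_n$, where $\Phi^{N+1}=0$ and
\[
(\Phi^n-\Phi^{n+1},v)+k_na(\Phi^n,v)=\int_{I_n}(Y(u)-y_d,v)\,dt\qquad\forall v\in V_h.
\]
Let $\Pi$ be the $L^2(\Omega_T)$ projection onto the functions that are constant on each $K\times I_n$. The discrete optimal control $U\in\Pi U_{ad}$, with $Y=Y(U)$ and $\Phi=\Phi(U)$, is characterized by
\begin{equation}\label{dopt}
(\Lambda U+\Phi,\hat U-U)_{\Omega_T}\ge0\qquad\forall\hat U\in\Pi U_{ad}.
\end{equation}

\section{A priori error estimates}

We first treat the Ritz projection and then the control problem. Define
\[
\Vr=\{v\in V_h:\ell_1(v)=\dots=\ell_m(v)=0\},\qquad
Z_h=\{\zeta\in V_h:a(\zeta,z)=0\ \ \forall z\in\Vr\}.
\]
The dimension of $Z_h$ is the codimension of $\Vr$, which is at most $m$. For $v\in V_h$ let
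\[
\mathcal N(v)=\sup\{a(v,z):z\in\Vr,\ |z|_{2,h}\le1\}.
\]

\begin{lemma}\label{lem:infsup}
Let $\T_h$ be admissible. Then
\begin{equation}\label{dist}
\min_{\zeta\in Z_h}\|v-\zeta\|\le C\mathcal N(v)\qquad\forall v\in V_h .
\end{equation}
There is $h_0=h_0(\Omega,\alpha_0,\nu)>0$, with $h_0=\infty$ if $m=0$, such that for $h\le h_0$ we have $\dim Z_h=m$ and
\begin{equation}\label{infsup}
\|v\|\le C\Big(\mathcal N(v)+\sum_{i=1}^m|a(v,s_i)|\Big)\qquad\forall v\in V_h .
\end{equation}
\end{lemma}

\begin{proof}
The space $Z_h$ is the $L^2$-orthogonal complement of $A_h\Vr$ in $V_h$. Let $P_Z$ be the orthogonal projection onto it. Then $v-P_Zv=A_hz$ with $z\in\Vr$, and Theorem \ref{thm:reg} gives
\[
\|A_hz\|^2=a(v,z)\le\mathcal N(v)|z|_{2,h}\le C\mathcal N(v)\|A_hz\| .
\]
This proves \eqref{dist}, and also \eqref{infsup} if $m=0$.

Let $g_i\in V_h$ be the Scott--Zhang interpolant \cite{SZ} of $s_i^*\in W_0^{1,1}(\Omega)$, and let $S_K$ be the patch of $K$. The trace and Sobolev--Poincar\'e inequalities give
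\[
\|s_i^*-g_i\|_{0,h}^2\le C\sum_K\|\nabla s_i^*\|_{L^1(S_K)}^2\le C\max_K\|\nabla s_i^*\|_{L^1(S_K)}\le\varepsilon(h)^2 ,
\]
where $\varepsilon(h)\to0$ as $h\to0$, uniformly over admissible meshes. By \eqref{dual} and \eqref{parts}, $\mathcal N(g_i)\le\varepsilon(h)$. Thus, by \eqref{dist}, $\zeta_i=P_Zg_i$ satisfies $\|\zeta_i-s_i^*\|\le C\varepsilon(h)$, and
\[
a(\zeta_i,s_j)=(\zeta_i,-\Delta s_j)=\pi\delta_{ij}+O(\varepsilon(h)).
\]
For small $h$ the $\zeta_i$ are therefore a basis of $Z_h$, and $\|\zeta\|\le C\sum_j|a(\zeta,s_j)|$ on $Z_h$. Apply this to $P_Zv$, and use \eqref{dist} and $|a(v-P_Zv,s_j)|\le C\|v-P_Zv\|$.
\end{proof}

If $m\ge1$, we also require $h_0\le r_0/10$. For $h\le h_0$ and $y\in H_0^1(\Omega)$, define the \emph{corrected projection} $R_h^\sharp y\in V_h$ by
\begin{equation}\label{sharp}
a(y-R_h^\sharp y,z)=0\qquad\forall z\in\Vr\oplus\operatorname{span}\{s_1,\dots,s_m\}.
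\end{equation}
This is a square system, and it is uniquely solvable by \eqref{infsup}. If $m=0$, then $R_h^\sharp=R_h$. In general $R_h^\sharp y-R_hy\in Z_h$. The space $Z_h$ is spanned by the Galerkin solutions with loads $\ell_1,\dots,\ell_m$. So $R_h^\sharp y$ is computed from $-\Delta y$ by $m$ further solves with the same stiffness matrix and one $m\times m$ system.

We denote the best approximation error and the size of the pollution by
\[
B_h(y)=\min_{v\in V_h}\|y-v\|_{0,h},\qquad\Theta_h(y)=\sum_{i=1}^m|a(y-R_hy,s_i)| .
\]
Interpolation and \eqref{norms} give $B_h(y)\le C\|h_\T\nabla y\|$, and $B_h(y)\le C\|h_\T^2D^2y\|$ if $y\in H^2(\Omega)$.

\begin{theorem}\label{thm:ritz}
Let $\T_h$ be admissible and $y\in H_0^1(\Omega)$. Then
\begin{equation}\label{rank}
\min_{\zeta\in Z_h}\|y-R_hy-\zeta\|_{0,h}\le CB_h(y).
\end{equation}
In particular, if $\Omega$ is convex, then $\|y-R_hy\|_{0,h}\le CB_h(y)$, and \eqref{local} holds for $y\in H^2(\Omega)\cap H_0^1(\Omega)$. For any $m$ and $h\le h_0$,
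\begin{equation}\label{cea}
\|y-R_h^\sharp y\|_{0,h}\le CB_h(y),\qquad\|y-R_hy\|_{0,h}\simeq B_h(y)+\Theta_h(y).
\end{equation}
\end{theorem}

\begin{proof}
Let $v\in V_h$ attain $B_h(y)$. For $z\in\Vr$, both $a(R_hy-v,z)$ and $a(R_h^\sharp y-v,z)$ equal $a(y-v,z)$. By \eqref{parts}, $\mathcal N(R_hy-v)$ and $\mathcal N(R_h^\sharp y-v)$ are at most $B_h(y)$. Now \eqref{rank} follows from \eqref{dist} and \eqref{norms}.

Next, $|a(y-v,s_i)|=|(y-v,\Delta s_i)|\le CB_h(y)$. Applying \eqref{infsup} to $R_h^\sharp y-v$ and to $R_hy-v$ gives the two upper bounds in \eqref{cea}. The lower bound holds because $B_h(y)\le\|y-R_hy\|_{0,h}$ and $\Theta_h(y)\le C\|y-R_hy\|$.
\end{proof}

For the state of \eqref{state} we put
\[
E(y)^2=\sum_{n=1}^N\int_{I_n}\big(\|y(t)-y(t_n)\|^2+B_h(y(t))^2\big)\,dt,\qquad
\Theta(y)^2=\int_0^T\Theta_h(y(t))^2\,dt .
\]
We define $E(\phi)$ and $\Theta(\phi)$ in the same way, with $\phi(t_{n-1})$ in place of $y(t_n)$. The reduction to the Ritz projection in the next lemma is a standard argument; compare \cite{CH}.

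\begin{lemma}\label{lem:par}
Let $\T_h$ be admissible with $h\le h_0$, and let $y$ solve \eqref{state} with $u\in L^2(\Omega_T)$. Then
\[
\|y-Y(u)\|_{\Omega_T}\le C\big(E(y)+\Theta(y)\big).
\]
Moreover, there are numbers $\kappa_i^n$, depending on $y$, such that adding $k_n\sum_i\kappa_i^n\ell_i(v)$ to the right side of \eqref{scheme} gives a solution $Y^\sharp$ with $\|y-Y^\sharp\|_{\Omega_T}\le CE(y)$.
\end{lemma}

\begin{proof}
Let $\bar y^n$ be the mean of $y$ over $I_n$, and let $\xi^n=Y^n-P_hy(t_n)$. Subtracting \eqref{weak} from \eqref{scheme} eliminates the measure:
\[
\xi^n-\xi^{n-1}+k_nA_h\xi^n=k_nA_hP_h\big(R_h\bar y^n-y(t_n)\big),\qquad\xi^0=0 .
\]
Test with $A_h^{-1}\xi^n$ and sum over $n$. The time differences contribute a nonnegative amount, so
\[
\sum_nk_n\|\xi^n\|^2\le\sum_nk_n\|R_h\bar y^n-y(t_n)\|^2 .
\]
Also $\|y(t_n)-P_hy(t_n)\|\le\|y(t_n)-R_h\bar y^n\|$. By Jensen's inequality,
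\[
\|y-Y(u)\|_{\Omega_T}^2\le C\sum_n\int_{I_n}\big(\|y(t)-y(t_n)\|^2+\|y(t)-R_hy(t)\|^2\big)\,dt ,
\]
and \eqref{cea} gives the first claim.

The functional $v\mapsto a(R_h^\sharp\bar y^n-R_h\bar y^n,v)$ vanishes on $\Vr$, so it has the form $\sum_i\kappa_i^n\ell_i$ on $V_h$. With this added load, the same calculation holds with $R_h^\sharp$ in place of $R_h$.
\end{proof}

Thus the pollution in the state equation is produced by $m$ scalar sources at the corners. We do not give a method for computing them in the parabolic case.

\begin{theorem}\label{thm:control}
Let $\T_h$ be admissible with $h\le h_0$, and let the time partition be arbitrary. The solutions of \eqref{opt} and \eqref{dopt} satisfy
\[
\|u-U\|_{\Omega_T}+\|y-Y\|_{\Omega_T}+\|\phi-\Phi\|_{\Omega_T}
\le C\big(E(y)+E(\phi)+\|\phi-\Pi\phi\|_{\Omega_T}+\Theta(y)+\Theta(\phi)\big).
\]
If $\Omega$ is convex, the last two terms vanish and $h$ is unrestricted.
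\end{theorem}

\begin{proof}
All norms and inner products in this proof are those of $L^2(\Omega_T)$. The discrete solution operators are uniformly bounded in this space by the energy estimate. Lemma \ref{lem:par} and its time reversal therefore bound $\|y-Y(u)\|+\|\phi-\Phi(u)\|$ by the right side. Since $\|Y(u)-Y\|+\|\Phi(u)-\Phi\|\le C\|u-U\|$, it remains to estimate $u-U$.

We have $(\Phi(u)-\Phi,u-U)=\|Y(u)-Y\|^2\ge0$. Use \eqref{opt} with $\hat u=U$ and \eqref{dopt} with $\hat U=\Pi u$ to get
\[
\Lambda\|u-U\|^2\le(\Phi(u)-\phi,u-U)-(\Phi-\Pi\Phi,u-\Pi u).
\]
The control $u$ is the truncation of $-\phi/\Lambda$ to $[u_a,u_b]$. Comparing it with the truncation of $-\Pi\phi/\Lambda$ gives $\|u-\Pi u\|\le\Lambda^{-1}\|\phi-\Pi\phi\|$. Finally,
\[
\|\Phi-\Pi\Phi\|\le\|\phi-\Pi\phi\|+\|\phi-\Phi(u)\|+C\|u-U\| ,
\]
and Young's inequality completes the proof.
\end{proof}

\section{A posteriori error estimates}

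In this section $y\in H_0^1(\Omega)$ solves $-\Delta y=f$ with $f\in L^2(\Omega)$. All meshes are admissible and satisfy $h\le h_0$. For $v\in V_h$ we use the residual indicators known from convex domains,
\[
\eta_K(v)^2=|K|^2\|f\|_K^2+|K|^{3/2}\sum_{e\in\mathcal E_h,\ e\subset\partial K}|e|\,j_e(v)^2,\qquad\eta(v)^2=\sum_K\eta_K(v)^2 .
\]
We also set $\osc^2=\sum_K|K|^2\|f-f_K\|_K^2$, where $f_K$ is the mean of $f$ on $K$. By \eqref{parts}, $a(y-v,z)=(f,z)+\sum_ej_e(v)\int_ez$ for $z\in H_0^1(\Omega)$. For continuous $z$ this gives
\begin{equation}\label{res}
|a(y-v,z)|\le C\sum_K\eta_K(v)\,h_K^{-1}\|z\|_{L^\infty(K)} .
\end{equation}

We need an interpolant with values in $\Vr$. Take a triangle at $p_i$ that contains the beginning of the bisector. It has an interior vertex $q$ with $\ell_i(\varphi_q)\ge c/h_{p_i}$. This is clear if its two other vertices are interior. Otherwise exactly one of them lies on a side of $\Omega$ through $p_i$, and the other satisfies $\ell_i(\varphi_q)\ge\sin(\omega_i/2)/h_{p_i}$. Put $b_i=\varphi_q/\ell_i(\varphi_q)$, so that $\ell_j(b_i)=\delta_{ij}$ and $|\nabla b_i|\le C$. For continuous $z$ vanishing on $\partial\Omega$, define
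\[
J_hz=I_hz-\sum_i\ell_i(I_hz)\,b_i\in\Vr .
\]

\begin{lemma}\label{lem:J}
We have $\sum_Kh_K^{-2}\|z-J_hz\|_{L^\infty(K)}^2\le C\|z\|_{H^2(\Omega)}^2$ for $z\in H^2(\Omega)\cap H_0^1(\Omega)$. If $z$ is a finite element function on a refinement $\T_{\hat h}$ of $\T_h$, the same bound holds with $|z|_{2,\hat h}^2$ on the right.
\end{lemma}

\begin{proof}
Let $S\subset\Omega$ be open with diameter $\rho$. In the first case $|D^2z|(S)\le C\rho\|D^2z\|_S$. In the second case, if $S$ meets only triangles of diameter at most $C\rho$, then
\begin{equation}\label{variation}
|D^2z|(S)\le\sum_{e\cap S\ne\emptyset}|e|\,|j_e(z)|\le C\rho\Big(\sum_{e\cap S\neq\emptyset}j_e(z)^2\Big)^{1/2}.
\end{equation}
Here $e$ runs over $\mathcal E_{\hat h}$, and $\sum|e|^2\le C\rho^2$ by comparing areas. Now \eqref{embed} on the interior of each $K$ gives the claim for $z-I_hz$. On the sector $\Omega\cap\{r_i<h_{p_i}\}$, \eqref{embed} with $q=0$ bounds $|\ell_i(I_hz)|$ by $C\|z\|_{H^2(\Omega)}$ or $C|z|_{2,\hat h}$, respectively. Since $|b_i|\le Ch_{p_i}$, the lemma follows.
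\end{proof}

\begin{theorem}\label{thm:apost}
Let $\T_h$ be admissible with $h\le h_0$, and let $y_h=R_hy$ and $y_h^\sharp=R_h^\sharp y$. Then
\begin{align}
\eta(y_h^\sharp)\simeq\|y-y_h^\sharp\|+\osc&\simeq\min_{v\in V_h}\|y-v\|+\osc,\label{two1}\\
\eta(y_h)+\sum_{i=1}^m|(f,s_i)-a(y_h,s_i)|&\simeq\|y-y_h\|+\osc.\label{two2}
\end{align}
\end{theorem}

\begin{proof}
Let $v$ be $y_h$ or $y_h^\sharp$. Solve $-\Delta z=y-v$ in $H^1_0(\Omega)$ and split $z$ by Proposition \ref{prop:gr}. Then
\[
\|y-v\|^2=a(y-v,z_0-J_hz_0)+\sum_ic_i\,a(y-v,s_i),
\]
and the last sum vanishes for $y_h^\sharp$. The upper bounds for the errors follow from \eqref{res} and Lemma \ref{lem:J}. Clearly $\osc\le\eta(v)$.

Now let $v\in V_h$ be arbitrary. We use the usual bubble argument \cite{Ver}, based on $a(y-v,z)=-(y-v,\Delta z)$ for $z\in C_c^\infty(\Omega)$. A bump supported inside $K$ gives
\[
h_K^2\|f\|_K\le C\big(\|y-v\|_K+h_K^2\|f-f_K\|_K\big).
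\]
A bump supported inside the union $S_e$ of the two triangles at $e$ gives $|e|^2|j_e(v)|\le C(\|y-v\|_{S_e}+|e|^2\|f\|_{S_e})$. Hence
\begin{equation}\label{eff}
\eta(v)\le C(\|y-v\|+\osc).
\end{equation}
With $\Theta_h(y)\le C\|y-y_h\|$, this proves \eqref{two2} and the first equivalence in \eqref{two1}.

Let $H$ be the continuous piecewise linear function with $H(p)=h_p$ at all vertices. Then $H\simeq h_\T$ and $|\nabla H|\le C$. For $w=y-v$,
\[
\|H\nabla w\|^2=a(w,H^2w)-2(H\nabla w,w\nabla H)\le C\eta(v)\|w\|_{0,h}+C\|H\nabla w\|\,\|w\| .
\]
By \eqref{norms} and Young's inequality,
\begin{equation}\label{cacc}
\|y-v\|_{0,h}+\|H\nabla(y-v)\|\le C\big(\|y-v\|+\eta(v)\big).
\end{equation}
The second equivalence in \eqref{two1} follows from \eqref{cea}, \eqref{cacc} and \eqref{eff}.
\end{proof}

The norms $\|\cdot\|_{0,h}$ change under refinement. For the adaptive method we need a single Hilbert norm in which all later projections are bounded.

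\begin{lemma}\label{lem:X}
Let $\T_*$ be an admissible mesh of size at most $h_0$, with mesh-size function $H$ as above. There is an inner product norm $\|\cdot\|_X$ on $H_0^1(\Omega)$ such that
\begin{equation}\label{X}
\|v\|\le\|v\|_X\le C(\|v\|+\|H\nabla v\|),\qquad\|R_h^\sharp v\|_X\le C\|v\|_X
\end{equation}
for all $v\in H_0^1(\Omega)$ and all admissible refinements $\T_h$ of $\T_*$. The constant is independent of both meshes.
\end{lemma}

\begin{proof}
Let $r_i=|x-p_i|$, $r=\min_ir_i$ and $H_i=H(p_i)$. For a number $\epsilon\in(0,\frac12]$ to be chosen, put
\[
\lambda=\prod_i\Big(1+\frac{H_i^2}{r_i^2}\Big)^{\epsilon/2},\qquad G=\min(H,r),\qquad\|v\|_X^2=\|\lambda v\|^2+\|\lambda G\nabla v\|^2 .
\]
If $m=0$, then $\lambda=1$ and $G=H$. In the sector $S=\Omega\cap\{r_i<cH_i\}$ we have $H\simeq H_i$ and $\lambda\le CH_i/r_i$. Also $\|v/r_i\|_S\le C\|\nabla v\|_S$, by Poincar\'e's inequality in the angle. Outside these sectors $\lambda\le C$. This proves the first part of \eqref{X}. From now on let $w=R_h^\sharp v$.

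\emph{Step 1: the weights on $\T_h$.} Let $h_i\le H_i$ be the value of $h_{p_i}$ for $\T_h$, and put
\[
\tl=\prod_i\Big(1+\frac{H_i^2}{r_i^2+h_i^2}\Big)^{\epsilon/2},\qquad d=\min_i(r_i+h_i).
\]
Then $h_\T\le Cd$ and $|D^n\tl|\le C\epsilon\tl d^{-n}$ for $n=1,2$. So $\tl$ varies on each $K$ by a factor of at most $1+C\epsilon$. Let $\tl_K$ be its maximum on $K$.

Call $K$ a corner triangle if it contains some $p_i$. On a corner triangle, $G\simeq r$ and $\lambda\simeq\tl_K(h_K/r)^\epsilon$. On any other triangle $\lambda\simeq\tl_K$, and $G\ge ch_K$ is comparable to a constant. In both cases
\[
\|(\lambda h_K)^{-1}\|_K+\|(\lambda G)^{-1}\|_K\le C_\epsilon\tl_K^{-1},\qquad\|\lambda\|_K\le Ch_K\tl_K .
\]
The $L^1$ trace inequality and the inverse inequality therefore give
\begin{equation}\label{wtrace}
\sum_K\tl_K^2\Big(\int_{\partial K}|v|\Big)^2\le C_\epsilon\|v\|_X^2,\qquad\|\lambda w\|\le C\|\tl w\| .
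\end{equation}
In particular $\|w\|\le C\|v\|_{0,h}\le C_\epsilon\|v\|_X$, by \eqref{cea}.

\emph{Step 2: the bound for $\|\lambda w\|$.} If $m=0$, Step 1 already gives it. Otherwise let $z\in\Vr$ with $|z|_{2,h}\le1$. We claim that
\begin{equation}\label{hardy}
\|d^{-1}\nabla z\|+\|d^{-2}z\|\le C .
\end{equation}
Near $p_i$, apply \eqref{embed} with $q=0$ and \eqref{variation} on the sector of radius $h_i$ and on the dyadic annular sectors around it. Each edge meets a bounded number of these sets, so the squares of the estimates can be summed. Away from the corners use $\|z\|_{H^1(\Omega)}\le C|z|_{2,h}$, which follows from \eqref{parts} and \eqref{norms}. This proves \eqref{hardy}.

Put $w'=I_h(\tl w)$ and $z'=J_h(\tl z)$. Comparing nodal values gives
\[
\|w'\|\simeq\|\tl w\|,\qquad\|w'-\tl w\|_{0,h}\le C\epsilon\|\tl w\| .
\]
On each triangle $|D^2(\tl z)|\le C\epsilon\tl(d^{-1}|\nabla z|+d^{-2}|z|)$. Since $z(p_i)=0$ and $\ell_i(z)=0$, we have $\ell_i(\tl z)=0$. Thus $\ell_i(I_h(\tl z))$ is bounded by the gradient of the interpolation error on one corner triangle. With \eqref{hardy} we obtain
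\begin{equation}\label{comm}
\sum_K\tl_K^{-2}\|\nabla(\tl z-z')\|_{L^\infty(K)}^2\le C\epsilon^2 .
\end{equation}
Integration by parts gives
\[
a(w',z)-a(w,z')=a(w'-\tl w,z)+(w,2\nabla\tl\cdot\nabla z+z\Delta\tl)+a(w,\tl z-z').
\]
Each term on the right is at most $C\epsilon\|\tl w\|$ in modulus. This follows from \eqref{parts} for the first, from \eqref{hardy} for the second, and from \eqref{comm} and the inverse inequality for the third.

The normal derivative of $\tl z$ jumps by $\tl j_e(z)$ across $e$. So \eqref{comm} also gives $\sum_e(\max_e\tl)^{-2}j_e(z')^2\le C$. By \eqref{sharp}, \eqref{parts} and \eqref{wtrace}, it follows that $|a(w,z')|=|a(v,z')|\le C_\epsilon\|v\|_X$. Finally $|a(w',s_i)|\le C\|w\|$, because $\tl\le C$ on the triangles that meet $\operatorname{supp}\Delta s_i$. Applying \eqref{infsup} to $w'$, we arrive at
\[
\|\tl w\|\le C\epsilon\|\tl w\|+C_\epsilon\|v\|_X ,
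\]
with $C$ independent of $\epsilon$. Fix $\epsilon$ so that $C\epsilon\le\frac12$. Then $\|\lambda w\|\le C\|v\|_X$.

\emph{Step 3: the bound for $\|\lambda G\nabla w\|$.} We use superapproximation as in \cite{DGS}. Let $g$ be continuous and piecewise linear on $\T_h$, equal to zero at the vertices of the corner triangles and to $\lambda G$ at the other vertices. Then $0\le g\le C\lambda G$ and $|\nabla g|\le C\lambda$. On triangles that touch a corner triangle we have $G\le Ch_K$, and elsewhere $g\simeq\lambda G$. By the inverse inequality,
\begin{equation}\label{gg}
\|\lambda G\nabla w\|\le C(\|g\nabla w\|+\|\lambda w\|).
\end{equation}
The functions $g^2w$ and $\xi=I_h(g^2w)$ vanish on the corner triangles, so $\xi\in\Vr$. On any other triangle $|D^2(g^2w)|\le C\lambda^2(|w|+G|\nabla w|)$ and $h_K\le CG$. Hence
\[
\|(\lambda G)^{-1}\nabla(g^2w-\xi)\|\le C\|\lambda w\|,\qquad\|(\lambda G)^{-1}\nabla\xi\|\le C(\|g\nabla w\|+\|\lambda w\|).
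\]
Since $a(w,\xi)=a(v,\xi)$, these bounds and \eqref{gg} give
\begin{align*}
\|g\nabla w\|^2&=a(v,\xi)+a(w,g^2w-\xi)-2(g\nabla w,w\nabla g)\\
&\le C(\|v\|_X+\|\lambda w\|)(\|g\nabla w\|+\|\lambda w\|).
\end{align*}
Step 2 and \eqref{gg} complete the proof.
\end{proof}

Let $\mathbb T$ be the set of conforming refinements of an initial mesh $\T_0$ by newest vertex bisection, and let $\vartheta\in(0,1]$. The adaptive method repeats the following steps for $n=0,1,2,\dots$
\begin{enumerate}
\item Compute the corrected solution $y_n^\sharp$ on $\T_n$ from \eqref{sharp}.
\item Compute the indicators $\eta_K(y_n^\sharp)$ and $\eta_n=\eta(y_n^\sharp)$.
\item Choose a set $\mathcal M_n\subset\T_n$ of least cardinality with $\sum_{K\in\mathcal M_n}\eta_K(y_n^\sharp)^2\ge\vartheta\eta_n^2$.
\item Let $\T_{n+1}\in\mathbb T$ be the coarsest refinement of $\T_n$ in which all triangles of $\mathcal M_n$ are bisected.
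\end{enumerate}
We compare it with the best $L^2$ approximation on meshes with at most $N$ additional triangles:
\[
e_N=\min_{\T_h\in\mathbb T,\ \#\T_h-\#\T_0\le N}\Big(\min_{v\in V_h}\|y-v\|+\osc(\T_h)\Big).
\]

\begin{theorem}\label{thm:afem}
Suppose that $\T_0$ has mesh size at most $h_0$ and that all meshes in $\mathbb T$ are admissible, as in Remark \ref{rem:meshes}(c). For every $\vartheta\in(0,1]$ there are $C$ and $q<1$ such that
\begin{equation}\label{linear}
\eta_{n+j}\le Cq^j\eta_n\qquad\forall n,j\ge0 .
\end{equation}
There is $\vartheta_*>0$ such that for $\vartheta<\vartheta_*$ and every $s>0$,
\begin{equation}\label{optimal}
\sup_{n\ge0}\,(\#\T_n-\#\T_0+1)^s\big(\|y-y_n^\sharp\|+\osc(\T_n)\big)\le C\sup_{N\ge0}\,(N+1)^se_N .
\end{equation}
The constants may also depend on $\T_0$, $\vartheta$ and $s$, but not on $f$.
\end{theorem}

\begin{proof}
\emph{Step 1: properties of the estimator.} By inverse estimates, the map $v\mapsto(\sum_{K\in\mathcal S}\eta_K(v)^2)^{1/2}$ is uniformly Lipschitz on $(V_h,\|\cdot\|)$ for every $\mathcal S\subset\T_h$ (stability). For fixed $v$, refining $K$ replaces $\eta_K(v)^2$ by a sum that is at most $\frac12\eta_K(v)^2$ (reduction).

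Let $\T_{\hat h}$ refine $\T_h$. The test spaces in \eqref{sharp} are nested, because the $\ell_i$ do not depend on the mesh. So $\delta=y_{\hat h}^\sharp-y_h^\sharp$ satisfies $a(\delta,s_i)=0$, and
\[
a(\delta,z)=a(y-y_h^\sharp,z-J_hz)\qquad\forall z\in V_{\hat h}^{\mathrm{reg}} .
\]
Let $\mathcal R\subset\T_h$ consist of the refined triangles and, for each $i$ such that a triangle at $p_i$ is refined, the triangles in $\operatorname{supp}b_i$. Then $z-J_hz$ vanishes outside $\mathcal R$. From \eqref{infsup} on $\T_{\hat h}$, \eqref{res} and Lemma \ref{lem:J} we obtain discrete reliability:
\begin{equation}\label{drel}
\|y_{\hat h}^\sharp-y_h^\sharp\|^2\le C\sum_{K\in\mathcal R}\eta_K(y_h^\sharp)^2,\qquad\#\mathcal R\le C\#(\T_h\setminus\T_{\hat h}).
\end{equation}
With $\delta_j=y_{j+1}^\sharp-y_j^\sharp$, these three properties and the marking rule imply
\begin{equation}\label{red}
\eta_{j+1}\le(1-\vartheta/2)^{1/2}\eta_j+C\|\delta_j\|,\qquad\eta_{j'}\le C\eta_j\quad(j'\ge j).
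\end{equation}

\emph{Step 2: linear convergence.} Feischl \cite{Fe} showed that uniform stability yields a weak form of orthogonality that suffices here. We derive it by the argument of Gurari\u\i\ and James for Schauder bases; see \cite{Ja}.

Fix $n$ and $L=2^l$. Equip the finite element space on $\T_{n+L}$ with the norm of Lemma \ref{lem:X} for $\T_*=\T_n$. Let $R_j$ be the corrected projection for $\T_j$, $n\le j\le n+L$. Then $\|R_j\|_X\le M$ with a uniform $M>1$, and $R_jR_{j'}=R_{\min(j,j')}$. The function $x=y_{n+L}^\sharp-y_n^\sharp=R_{n+L}(y-y_n^\sharp)$ satisfies $\|x\|_X\le C\eta_n$, by \eqref{X}, \eqref{cacc} and \eqref{two1}.

For $n\le j<n+L$ we have $\delta_j=(R_{j+1}-R_j)x$. Put
\[
f_j=(R_{j+1}-R_j)^*\delta_j/\|\delta_j\|_X ,
\]
with $f_j=0$ if $\delta_j=0$. Then $\|f_j\|_X\le2M$ and $(f_j,x)_X=\|\delta_j\|_X$. Let $F$ be a sum of some $f_j$ with $j<j_0$, and $F'$ a sum of some $f_j$ with $j\ge j_0$. Then $R_{j_0}^*(F-tF')=F$ for all real $t$, so $\|F\|_X\le M\|F-tF'\|_X$. Minimizing over $t$ gives
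\[
|(F,F')_X|\le\gamma\|F\|_X\|F'\|_X,\qquad\gamma=(1-M^{-2})^{1/2}<1 .
\]
Thus $\|F+F'\|_X\le(2+2\gamma)^{1/2}\max(\|F\|_X,\|F'\|_X)$. By repeated halving,
\[
\sum_{j=n}^{n+L-1}\|\delta_j\|\le\Big(\sum_jf_j,x\Big)_X\le2M(2+2\gamma)^{l/2}\|x\|_X\le CL^{1-\mu}\eta_n,
\]
where $\mu=1-\frac12\log_2(2+2\gamma)>0$. Sum the first inequality of \eqref{red} and use the second:
\[
L\,\eta_{n+L}\le C\sum_{j=n+1}^{n+L}\eta_j\le CL^{1-\mu}\eta_n .
\]
For a fixed large $L$ we get $\eta_{n+L}\le\frac12\eta_n$ for all $n$. With \eqref{red}, this proves \eqref{linear}.

\emph{Step 3: optimal rates.} By \eqref{drel} and \eqref{linear}, $\sum_{j\ge n}\|\delta_j\|^2\le C\eta_n^2$ for all $n$. This is the general quasi-orthogonality of \cite{CFPP}. Theorem 4.1 of \cite{CFPP} states that stability, reduction, general quasi-orthogonality and discrete reliability imply
\[
\sup_n(\#\T_n-\#\T_0+1)^s\eta_n\le C\sup_N(N+1)^s\min_{\T_h\in\mathbb T,\ \#\T_h-\#\T_0\le N}\eta(y_h^\sharp)
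\]
for all $s>0$ and $\vartheta<\vartheta_*$. The threshold depends only on the constants of stability and discrete reliability. The overlay and closure estimates required there hold for newest vertex bisection in the plane \cite{CFPP,KPP}. Now \eqref{optimal} follows from \eqref{two1}.
\end{proof}

\section{A counterexample}

We finally show that condition \eqref{voronoi} cannot simply be omitted.

\begin{theorem}\label{thm:example}
There are a square $\Omega$, conforming triangulations $\T_L$ with a common positive lower bound on their angles, and functions $y_L\in C_c^\infty(\Omega)$ such that, on $\T_L$,
\[
\|y_L\|_{0,h}+\|h_\T^2D^2y_L\|\le C,\qquad\|y_L-R_hy_L\|\to\infty\quad\text{as }L\to\infty .
\]
On these meshes \eqref{local}, \eqref{reg} and \eqref{rank} fail for every fixed constant.
\end{theorem}

\begin{proof}
\emph{The mesh.} Identify $\mathbb R^2$ with $\mathbb C$. For a complex number $\zeta$, let $T_1$ and $T_2$ be the triangles with vertices $(1,\zeta,\ii\zeta^2)$ and $(1,\ii\zeta^2,\ii\zeta)$. Consider their multiples by $\ii^a\zeta^b$, where $a\in\{0,1,2,3\}$ and $b\in\mathbb Z$. For $\zeta=3$ these triangulate $\mathbb C\setminus\{0\}$, quadrant by quadrant. We take
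\[
\zeta=3+\tfrac12\ii,\qquad\ii\zeta=-\tfrac12+3\ii,\qquad\ii\zeta^2=-3+\tfrac{35}4\ii .
\]
Then $T_1$ and $T_2$ are positively oriented, with doubled areas $39/2$ and $9/8$. As the parameter moves along the segment from $3$ to $\zeta$, the triangles avoid the origin. So the piecewise affine map between the two configurations extends to a map of the sphere of degree one. It preserves the orientation of every triangle, and hence it is a homeomorphism. Thus we again have a triangulation of $\mathbb C\setminus\{0\}$.

\emph{A discrete harmonic function.} Let $v$ be piecewise linear, with the value $x_b$ at the four vertices $\ii^a\zeta^b$. At such a vertex $p$ the cotangent formula gives
\[
-2a(v,\varphi_p)=W_1(x_{b+1}+x_{b-1}-2x_b)+W_2(x_{b+2}+x_{b-2}-2x_b).
\]
Here $W_1$ is the sum of the cotangents of the four angles of $T_1,T_2$ at $1$ and $\ii\zeta^2$, and $W_2$ is the sum for the other two angles. Since $|\ii\zeta^2-1|^2=1481/16$,
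\[
W_1=\frac{1481}{16}\Big(\frac2{39}+\frac89\Big)=\frac{81455}{936},\qquad W_2=\frac{21}{52}-\frac{56}3=-\frac{2849}{156}.
\]
Hence $x_b=\kappa^b$ makes $v$ discrete harmonic if
\[
\kappa+\kappa^{-1}=-2-W_1/W_2=4297/1554 .
\]
This equation has a root with $2<\kappa<3<|\zeta|$. The resulting $v$ is nonconstant and invariant under rotation by a right angle, so it is not affine. Choose an edge $e_0$ with $j_{e_0}(v)\ne0$. By self-similarity, the jump of $v$ across $e_n=\zeta^{-n}e_0$ is $(|\zeta|/\kappa)^nj_{e_0}(v)$.

\emph{Truncation.} Let $P$ be the polygon formed by the origin and the triangles with $b\le0$. Let $\Omega$ be an open square containing $P$. Fix finite triangulations of $P$ and of $\Omega\setminus P$ whose vertices on $\partial P$ are those of the spiral mesh. The mesh $\T_L$ consists of the triangulation of $\Omega\setminus P$, the spiral triangles with $-L<b\le0$, and the copy of the triangulation of $P$ under multiplication by $\zeta^{-L}$. Only finitely many shapes occur.

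Let $v_L\in V_h$ equal $v$ at the vertices of the retained spiral triangles and zero at all other vertices. Then $a(v_L,\varphi_p)$ vanishes except at two groups of vertices, each of bounded cardinality. In the outer group the values and the adjacent triangles are independent of $L$, for large $L$. In the inner group, which lies in $\zeta^{-L}P$, the values are $O(\kappa^{-L})$. Accordingly, $a(v_L,\cdot)=F_{\rm out}+F_{\rm in}$ on $V_h$, with
\[
|F_{\rm out}(w)|\le C\|w\|,\qquad|F_{\rm in}(w)|\le CL\kappa^{-L}\|\nabla w\| .
\]
For the second bound, join each inner vertex to $\partial\Omega$ by $O(L)$ edges. Along each edge, $w$ changes by at most $C\|\nabla w\|$.

Define $z_L\in V_h$ by $a(z_L,\cdot)=F_{\rm out}$. Then $\|A_hz_L\|\le C$ and $\|\nabla(z_L-v_L)\|\le CL\kappa^{-L}$. For $n=\lfloor L/2\rfloor$ the inverse inequality gives
\[
|j_{e_n}(z_L)|\ge(|\zeta|/\kappa)^n\big(|j_{e_0}(v)|-CL\kappa^{n-L}\big)\to\infty .
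\]
So \eqref{reg} fails.

Finally, choose a smooth bump supported inside the two triangles at $e_0$, with integral one over $e_0$. Let $y_L$ be its copy at $e_n$, multiplied by $|\zeta|^n$ so that $\int_{e_n}y_L=1$. By scaling, $\|y_L\|_{0,h}+\|h_\T^2D^2y_L\|\le C$. By \eqref{parts},
\[
(R_hy_L,A_hz_L)=a(y_L,z_L)=-j_{e_n}(z_L).
\]
Hence $\|R_hy_L\|\to\infty$, which proves the theorem.
\end{proof}

\end{document}
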